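\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\H{\mathcal{H}}
\def\UC{{\rm UC}}
\def\vp{\varphi}
\def\ve{\varepsilon}

\begin{document}
\title{Backward uniqueness in law for the KPZ fixed point\\
on a random substrate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the statistics of the one-dimensional KPZ surface determine
those of its initial condition. The KPZ fixed point is started from a random
upper semicontinuous profile with at most linear growth. It is shown that
the law of the surface at any single time determines the law of the initial
profile, and that the law of its increments determines it up to an additive
constant. No moment condition is needed. If the linear bound, measured from
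the maximal height near the origin, is not random, an arbitrarily short
piece of the surface suffices. For the totally asymmetric exclusion process
with a tight linear bound on the initial heights, it follows that a scaling
limit exists only if the initial condition has one, and that it is the
Airy$_1$ process only if the latter is flat. The proofs rest on a bound at
complex times which is uniform over all initial profiles.
\end{abstract}

Kinetic roughening is one of the simplest examples of universality away from
equilibrium \cite{BS}. In one dimension a great many growth rules share the
exponents of the Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ}. Exact
solutions have shown that the exponents are not the whole story. A droplet,
a flat surface and a stationary surface have three different height
distributions \cite{Jo,PS00,BR}, and one speaks of subclasses of the KPZ
class.

The subclasses differ in their spatial correlations too. The droplet is
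described by the Airy$_2$ process \cite{PS02}. The flat case was solved by
Sasamoto \cite{Sa}, who wrote the Green's function of the totally asymmetric
simple exclusion process (TASEP) as a marginal of a signed determinantal
measure and found what is now called the Airy$_1$ process. His method,
developed further in \cite{BFPS}, led Matetski, Quastel and Remenik to a
solution for general initial conditions and to the limiting Markov process,
the KPZ fixed point \cite{MQR}. Its variational description is given by the
directed landscape \cite{DOV,NQR}. Thus every law of the substrate produces
a law of the surface. Substrates which behave as flat ones were studied in
\cite{QR19}, and a continuous family of subclasses coming from random
substrates in \cite{CFS}.

The converse question is whether two different substrates can produce the
same statistics. One might well expect that they can. Growth without noise
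is not injective, since a narrow valley of the substrate disappears without
a trace. With noise, the increments on a bounded interval are absolutely
continuous with respect to Brownian motion for every substrate
\cite{SV,TS}. For random substrates one must moreover exclude every linear
relation among the transition probabilities. The uniqueness theorems known
to us are of other kinds. The law of a Brownian Gibbsian line ensemble is
determined by that of its top curve \cite{DM}. The directed landscape can be
recovered from the evolving surface \cite{Det}. The one-point law is
characterized by the KP equation and its behavior as $t\downarrow0$
\cite{QR22,QRo}.

In this article we show that the map from the law of the substrate to the
law of the surface is one-to-one on the whole state space of \cite{MQR}.
We use analyticity in time, which is a classical route to backward
uniqueness. For one fixed substrate analyticity can be read off from the
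Fredholm determinant. The difficulty is that the direct bound at complex
times grows like the exponential of the cube of the height, which cannot be
averaged even over Brownian motion. We construct observables whose
continuation is bounded by one for every substrate.

Let $\UC$ be the set of upper semicontinuous functions
$f:\R\to[-\infty,\infty)$, not identically $-\infty$, such that
$\sup_y f(y)/(1+|y|)<\infty$. Convergence in $\UC$ is local Hausdorff
convergence of hypographs. The Borel $\sigma$-field is generated by the maxima
over compact intervals, or equivalently by
\begin{equation}
 f^{[n]}(x)=\sup_y\,[f(y)-n(y-x)^2],\qquad n=1,2,\cdots,\quad x\in\mathbb{Q}.
\label{env}
\end{equation}
The KPZ fixed point on the substrate $f$ is
\begin{equation}
 h_t(x)=\sup_y\,[f(y)+\L(y,0;x,t)],
\label{var}
\end{equation}
where $\L$ is the directed landscape, independent of $f$. We write $\E_f$
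for a fixed substrate and $\E_\mu$ for one with law $\mu$. For $t>0$, $h_t$
is a finite continuous function in $\UC$. Both $h_t$ and $h_t-h_t(0)$ are
Markov processes.

We use the following properties of $\L$ \cite{DOV}. It is continuous, obeys
the reverse triangle inequality, has independent increments in time, and is
invariant in law under translations, shears and the KPZ scaling. The
variable $\L(y,s;x,t)$ is distributed as $(t-s)^{1/3}\chi-(x-y)^2/(t-s)$,
where $\chi$ has the GUE Tracy-Widom law. The geodesic from $(0,0)$ to
$(0,1)$ leaves $[-m,m]$ with probability at most $Ce^{-cm^3}$. For $t$ in a
bounded interval and all $x,y$,
\begin{equation}
 \Big|\L(y,0;x,t)+\frac{(x-y)^2}{t}\Big|\le \Xi\,t^{1/4}\log^2(2+|x|+|y|),
 \qquad \P[\Xi>m]\le Ce^{-cm^{3/2}}.
\label{shape}
\end{equation}
Finally, the maximal lengths of paths constrained to pairwise disjoint
compact sets are independent \cite{Da,DDV}.

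Our first main result is the following.

\medskip\noindent
(I) {\it Let $\mu,\nu$ be probability measures on $\UC$ and let $t>0$. If
$h_t$ has the same law under $\mu$ and $\nu$, then $\mu=\nu$. If
$h_t-h_t(0)$ has the same law, then $\mu$ and $\nu$ agree up to an additive
constant, i.e., they give the same law to $f-f^{[1]}(0)$.}
\medskip

The second one is local. For $a>0$ let $\UC_a$ consist of the $f\in\UC$ with
\begin{equation}
 f(y)\le \max_{[-a,a]}f+a(1+|y|)\qquad\text{for all }y.
\label{UCa}
\end{equation}
This contains all $a$-Lipschitz profiles and all profiles equal to $-\infty$
outside $[-a,a]$. Each single profile lies in some $\UC_a$, but the law of
Brownian motion is not carried by any of them.

\medskip\noindent
(II) {\it Let $\mu,\nu$ be carried by $\UC_a$, let $t>0$, and let $I$ be a
nonempty open interval. If the restriction of $h_t$ to $I$ has the same law
under $\mu$ and $\nu$, then $\mu=\nu$. If its increments on $I$ have the same
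law, then $\mu$ and $\nu$ agree up to an additive constant.}
\medskip

The observables behind (I) are defined as follows. For $b\ge1$ and a
function $r:\R\to\R$ with Lipschitz constant at most $b-1$, put
\begin{equation}
 \hat h(x)=\sup_{x'}\,[h(x')-b|x-x'|],\qquad
 Z(h)=\int_\R e^{\hat h(x)-r(x)}dx\in(0,\infty].
\label{Z}
\end{equation}

\noindent
(III) {\it For $t_0>0$ and $b\ge1$ there is $\eta>0$ such that, for every
such $r$ and every $f\in\UC$, the function $t\mapsto\E_f\,e^{-Z(h_t)}$
extends holomorphically to $|t-t_0|<\eta$ and has modulus at most $1$ there.}
\medskip

We prove (III) first. Until this is done, $c$ and $C$ denote positive
constants depending only on $t_0$ and $b$, and real times lie in
$[t_0/2,2t_0]$. We write $u_\pm=\max(\pm u,0)$.

Our starting point is the determinant formula. Let $X,Y\subset\R$ be finite,
let $f$ be finite on $Y$ and $-\infty$ elsewhere, and let $g$ be a real
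function, which we call the barrier. Put
$\H_X=\bigoplus_{x\in X}L^2(g(x),\infty)$ and
$\H_Y=\bigoplus_{y\in Y}L^2(-\infty,f(y))$. With
$p_s(z)=(4\pi s)^{-1/2}e^{-z^2/4s}$, let $G_X$ be the operator on $\H_X$ with
kernel $p_{x'-x}(v-v')1_{x<x'}$, and define $G_Y$ on $\H_Y$ in the same way.
Let
\begin{equation}
 S_{t,\Delta}(z)=\int\frac{dw}{2\pi i}\,e^{tw^3/3+\Delta w^2-zw},
\label{S}
\end{equation}
where the contour goes from $\infty e^{-i\pi/3}$ to $\infty e^{i\pi/3}$, and set
\begin{equation}
 A(x,v;y,u)=S_{t,y-x}(v-u),\qquad B(y,u;x,v)=S_{t,x-y}(v-u).
\end{equation}
In this situation the extended kernel of \cite{MQR} is
$-G_X+A(1+G_Y)^{-1}B$; see also \cite{QR22}. After the unipotent factor
$1+G_X$ is divided out, their formula reads
\begin{equation}
 D(t):=\P_f[h_t\le g\text{ on }X]
 =\det\big(1-(1+G_X)^{-1}A\,(1+G_Y)^{-1}B\big).
\label{det}
\end{equation}
Notice that $p_s*S_{t,\Delta}=S_{t,\Delta+s}$ and
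$\partial_\Delta S=\partial_z^2S$.

We will bound $D$ for real $t$ by probability and for complex $t$ by operator
theory, with the same quantity in both exponents. The two bounds are then
combined by the two-constants theorem \cite{Ra}. If $F$ is holomorphic in the
unit disc, $|F|\le P$ there, and $|F|\le p\le P$ on the real diameter, then
\begin{equation}
 |F(\zeta)|\le p^{1-2\delta}P^{2\delta}\qquad(|\zeta|\le\delta\le1/2),
\label{two}
\end{equation}
because in a half disc the semicircle has harmonic measure at most
$\frac4\pi\arctan|\zeta|$ at $\zeta$.

Let us begin with real times. {\it There is $M_0>1$ such that, for finitely
many $M_l\ge M_0$ and $y_l\in\R$ for which the intervals
$[y_l-\sqrt{M_l},\,y_l+\sqrt{M_l}]$ are disjoint,}
\begin{equation}
 \P[\L(y_l,0;y_l,t)\le-M_l\text{ for all }l]\le\exp\Big(-c\sum_lM_l^3\Big).
\label{low}
\end{equation}
The idea of obtaining the cubic exponent from many disjoint corridors is
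taken from \cite{BGHH,GH}.

Let $\xi$ be the negative part of the maximal length of a path from $(0,0)$
to $(0,1)$ inside $[-1,1]\times[0,1]$. Concatenate the $n$ geodesics between
the points $(0,j/n)$. The resulting path leaves the box with probability at
most $Cne^{-cn^2}$. Its length is $n^{-1/3}$ times a sum of $n$ independent
copies of $\chi$, so it is below $-Cn^{2/3}$ with probability at most
$e^{-n}$. Hence $\E e^{\xi}<\infty$.

Now fix one pair $(y,M)$ and an integer $k\ge1$. For $n\ge0$ and
$j=1,\cdots,k$ put
\begin{equation}
 s_n=\frac t2\Big(1+\frac1k\Big)^{-n},\qquad
 \tau_n=s_n-s_{n+1}=\frac{s_{n+1}}k,\qquad
 z_{j,n}=y+3j\Big(\frac{s_n}{k}\Big)^{2/3}.
\end{equation}
Surround the segment from $(z_{j,n+1},s_{n+1})$ to $(z_{j,n},s_n)$ by a
parallelogram of horizontal half width $\tau_n^{2/3}$. The $j$th corridor
consists of these parallelograms for $n<n_0$ and their mirror images about
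time $t/2$. Neighboring segments are at horizontal distance at least
$3\tau_n^{2/3}$, so the corridors are disjoint. They lie within $Ck^{1/3}$ of
$y$. Call the weight of a corridor the sum, over its parallelograms, of the
constrained maximal lengths between the ends of the segments.

Since $z_{j,n}-z_{j,n+1}\le2\tau_n^{2/3}$, shear and scaling show that each
term is at least $-\tau_n^{1/3}(4+\xi_n)$, with independent copies $\xi_n$ of
$\xi$. The numbers $\theta_n=(k\tau_n/t)^{1/3}$ are at most $1$ and sum to at
most $Ck$. By Jensen's inequality
$\E\exp\sum\theta_n(4+\xi_n)\le e^{Ck}$. Therefore the weight is at most
$-Ck^{2/3}$ with probability at most $e^{-k}$, uniformly in $n_0$. We take
$k=\lfloor c_0M^{3/2}\rfloor$, with $c_0$ so small that $Ck^{1/3}\le\sqrt M$
and $Ck^{2/3}\le M/2$, and $M_0$ so large that $k\ge1$. The passage times from
$(y,0)$ to the entrances of the corridors, and from their exits to $(y,t)$,
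tend to zero in probability as $n_0\to\infty$. Up to an event of vanishing
probability, $\L(y,0;y,t)\le-M$ thus forces all $k$ weights to be at most
$-M/2$. The corridors of all the pairs $(y_l,M_l)$ are disjoint, hence
independent. This gives the bound $\prod_le^{-k_l^2}$ and proves (\ref{low}).

Next we estimate the function (\ref{S}) at complex times. {\it There are
$\eta_0\in(0,t_0/2]$ and $\kappa_0\ge1$ such that}
\begin{equation}
 e^{-\kappa_0\lambda^2\Delta}\,|S_{t,\Delta+\zeta}(z+z'+\sigma)|
 \le\exp\big(C\lambda^3-|\Delta|-\lambda z+C|z'|^{3/2}\big)
\label{Sb}
\end{equation}
{\it for $|t-t_0|\le\eta_0$, $\lambda\ge1$, $\Delta\in\R$, $z\ge0$ and
$z',\zeta,\sigma\in\C$ with $|\zeta|\le b$, $|\sigma|\le b|\Delta|$.}

Take the contour $w=\lambda+w'$ with $w'=2\Delta_-/t_0+\rho e^{\pm i\pi/3}$,
$\rho\ge0$, and put $q=\rho+\Delta_-$. Then $|w'|\le Cq$,
$|e^{-zw}|\le e^{-\lambda z}$, and
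\begin{equation}
 {\rm Re}\Big(\frac{t_0w'^3}{3}+\Delta w'^2\Big)
 =-\frac{t_0\rho^3}{3}-\frac{|\Delta|\rho^2}{2}-\frac{4\Delta_-^3}{3t_0^2}
 \le-cq^3-\frac{\Delta_+\rho^2}{2}.
\end{equation}
The rest of the exponent is bounded in modulus by
\[
 C\eta_0q^3+C(\lambda q^2+\lambda^3)+C|z'|(q+\lambda)
 +C|\Delta|\lambda(q+\lambda).
\]
For $\Delta\ge0$ the last term is at most
$\Delta\rho^2/2+C_1\lambda^2\Delta$. For $\Delta<0$ it is at most
$C(\lambda q^2+\lambda^3)$. Choosing $\eta_0$ small, using Young's inequality
and integrating over $\rho$, we find
\[
 |S_{t,\Delta+\zeta}(z+z'+\sigma)|\le
 \exp\big(C\lambda^3+C_1\lambda^2\Delta_+-c\Delta_-^3-\lambda z+C|z'|^{3/2}\big).
\]
This implies (\ref{Sb}) with $\kappa_0=C_1+1$.

To pass from kernels to determinants we use
$\Lambda(T)=\sum_n\log(1+s_n(T))$, where $s_n(T)$ now denote the singular
values. We have
\begin{equation}
 \log|\det(1-T_1T_2)|\le\Lambda(T_1)+\Lambda(T_2),\qquad
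 \Lambda(T_1+T_2)\le\Lambda(T_1)+\Lambda(T_2),
\label{Lam}
\end{equation}
and $\Lambda(RT)\le\max(1,\|R\|)\Lambda(T)$. The first inequality follows
from those of Weyl and Horn, and the second is due to Rotfel'd and to Seiler
and Simon \cite{Si}.

The operators we meet have the following form. Let $M,\lambda\ge1$, and let
$J$ be a set of at most $C\sqrt M$ indices, one of which is $i_0$. To each
vector $\psi$ of a Hilbert space are attached, linearly, entire functions
$\vp_i$ ($i\in J$). For $\|\psi\|\le1$ they satisfy
\begin{align}
 &|\vp_i(u-z)|\le\exp\big(C\lambda^3-\lambda z+C|u|^{3/2}\big)
 \qquad(u\in\C,\ z\ge0),\label{ha}\\
 &\vp_i(u)=e^{\alpha_i}\,(e^{\gamma_i\partial^2}\vp_{i_0})(u+\beta_i),
 \qquad|\alpha_i|,|\beta_i|,|\gamma_i|\le C\sqrt M,\label{hb}
\end{align}
where $\alpha_i,\beta_i,\gamma_i$ do not depend on $\psi$ and
$e^{\gamma\partial^2}$ acts termwise on the Taylor series. Put
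$\omega(u)=e^{-u_+^2/8}$, and let
$T\psi=(\omega_i\vp_i)_{i\in J}\in\bigoplus_JL^2(\R)$, where
$0\le\omega_i(u)\le\omega(u-M)$. {\it Then, with $K=\lambda^3+M^{3/2}$,}
\begin{equation}
 \Lambda(T)\le CK^2,\qquad \sum_ns_n(T)\le e^{CK}.
\label{rank}
\end{equation}

Indeed, by (\ref{ha}), $|\omega_i\vp_i|\le e^{-|u|/2}$ for real $u$ with
$|u|\ge CK^{2/3}$, and $|\omega_i\vp_i|\le e^{CK}$ for the other real $u$.
Hence $\|T\|\le e^{CK}$. Write $\vp_{i_0}(u)=\sum_la_lu^l$. Cauchy's estimate
on the circle of radius $l^{2/3}$ and the Gaussian representation of the heat
polynomials give
\[
 |a_l|\le e^{C\lambda^3}(C_2\,l^{-2/3})^l,\qquad
 |e^{\gamma\partial^2}u^l|\le\big(|u|+\sqrt{2|\gamma|l}\,\big)^l
 \qquad(l\ge1).
\]
Let $c_1=1/(4C_2)$ and $l\ge n\ge C_3K$ with $C_3$ large. For
$|u|\le c_1n^{2/3}$ we have
$|u+\beta_i|+\sqrt{2|\gamma_i|l}\le2c_1l^{2/3}$. There the terms with
$l\ge n$ contribute at most $e^{CK}2^{-n}$ to $\vp_i$. Keeping only the terms
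with $l<n$, and only the region $|u|\le c_1n^{2/3}$, we get an operator of
rank at most $n$ within distance $e^{-cn^{2/3}}$ of $T$. So
$s_{n+1}(T)\le e^{-cn^{2/3}}$ for $n\ge C_3K$, and (\ref{rank}) follows. It is
important that, by (\ref{hb}), the same $n$ coefficients serve all $i\in J$.

From now on $g$ is $b$-Lipschitz and $X\supset Y$. Our bounds must not depend
on the number of points, so we group them into the cells $[i,i+1)$,
$i\in\mathbb{Z}$. Below $i$ runs over the cells meeting $Y$ and $j$ over those
meeting $X$. The overlap of the substrate and the barrier in cell $i$ is
\begin{equation}
 m_i=\max\{f(y)-g(y):\ y\in Y\cap[i,i+1)\}.
\end{equation}
Let $E_Y$ have kernel $p_{y-i}$ from $(i,\cdot)$ to $(y,\cdot)$, and let $F_Y$
have kernel $p_{i+1-y}$ from $(y,\cdot)$ to $(i,\cdot)$, for $y$ in cell $i$.
Here the height attached to $i$ runs over $\R$, and $p_0$ is the identity.
Define $E_X,F_X$ likewise. Then $A=F_X\hat AE_Y$ and $B=F_Y\hat BE_X$ with
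\[
 \hat A(j,v;i,u)=S_{t,i-j-1}(v-u),\qquad \hat B(i,u;j,v)=S_{t,j-i-1}(v-u).
\]

The operator $R_Y=E_Y(1+G_Y)^{-1}F_Y$ has a probabilistic meaning. Say that a
Brownian path with transition density $p_s$ hits at $y\in Y$ if it is below
$f(y)$ at $y$. Let $H_i$ be its transition kernel from $i$ to $i+1$ on the
event of a hit in cell $i$. Let $Q_{ii'}$ be that from $i+1$ to $i'$ on the
event of no hit in $[i+1,i')$. Expanding $(1+G_Y)^{-1}$ and using inclusion
and exclusion, we see that $R_Y$ is upper triangular, with
\[
 (R_Y)_{ii}=H_i,\qquad (R_Y)_{ii'}=-H_iQ_{ii'}H_{i'}\quad(i<i').
\]
In cell $i$ we have $f\le f_i:=g(i)+m_i+b$. By the reflection principle,
\[
 H_i(u,u')\le(4\pi)^{-1/2}e^{-(u-u')^2/8}\,\omega(u-f_i)\,\omega(u'-f_i).
\]
Let $W_Y$ be multiplication by $\omega(u-f_i)$. Then every block of
$W_Y^{-1}R_YW_Y^{-1}$ has norm at most $2$. After the conjugation which
multiplies the block $(i,i')$ by $e^{-\kappa(i'-i)}$, with any $\kappa\ge1$,
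the whole operator has norm at most $4$. The same holds on the side of $X$,
with $W_X$ given by $\omega(g(j)-b-v)$.

The operators $W^{-1}E$ and $FW^{-1}$ are bounded on both sides, so we may
permute the factors in (\ref{det}) cyclically. We take $\lambda=3$ and
$\kappa=9\kappa_0$, and measure the heights in each cell from the value of $g$
at its left end. By (\ref{Lam}),
\begin{equation}
 \log|D(t)|\le4\Lambda(T_+)+4\Lambda(T_-),
\label{DT}
\end{equation}
where $T_+$ comes from $W_Y\hat BW_X$ and $T_-$ from the transpose of
$W_X\hat AW_Y$. Explicitly, $(T_\pm\psi)_i(u)=\omega(u-m_i-b)\vp_i(u)$ with
\begin{equation}
 \vp_i(u)=\sum_je^{\mp\kappa(j-i)}\int
 S_{t,\pm(j-i)-1}\big(v-u+g(j)-g(i)\big)\,\omega(-v-b)\,\psi_j(v)\,dv .
\end{equation}
We apply (\ref{Sb}) with $\sigma=g(j)-g(i)$, writing
$v-(u-z)=(v_++z)-(v_-+u)$. The Schwarz inequality then gives (\ref{ha}).
The relation in (\ref{hb}) holds with $\alpha_i=\pm\kappa(i-i_0)$,
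$\beta_i=g(i)-g(i_0)$ and $\gamma_i=\mp(i-i_0)$. The bound (\ref{Sb}) also
shows that $T_\pm$ are holomorphic families of Hilbert-Schmidt operators. So
$D$ is holomorphic in $|t-t_0|<\eta_0$, and (\ref{DT}) holds there.

Call cell $i$ high if $m_i\ge M_0$. Choose a high cell $i_1$ with the largest
overlap $M_1$, and let the first cluster consist of the high cells within
distance $3\sqrt{M_1}$ of $i_1$. Repeat this with the remaining high cells to
get $i_2,M_2$ and so on. Put
\begin{equation}
 \Phi=\sum_{l\ge1}M_l^3,\qquad N=\#\{\text{high cells}\}\le7\Phi,\qquad
 V=\sum_i\min(1,e^{3m_i}).
\end{equation}
We split $T_\pm$ according to its rows and use (\ref{Lam}). By (\ref{rank})
with $M=M_l+b$, the $l$th cluster contributes at most $CM_l^3$. A single row
with $0\le m_i<M_0$ contributes at most $C$. If $m_i<0$, the function
$e^{-3m_i}\vp_i(u+m_i)$ again satisfies (\ref{ha}), so this row has trace norm
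at most $Ce^{3m_i}$. Hence
\begin{equation}
 |D(t)|\le e^{C\Phi+CV}\qquad(|t-t_0|<\eta_0).
\end{equation}
On the other hand, let $y_l\in Y$ attain the overlap in cell $i_l$. The
intervals $[y_l-\sqrt{M_l},y_l+\sqrt{M_l}]$ are disjoint by construction, and
$h_t(y_l)\le g(y_l)$ implies $\L(y_l,0;y_l,t)\le-M_l$. So $D(t)\le e^{-c\Phi}$
for real $t$ by (\ref{low}). Now (\ref{two}) shows that {\it there is $c_2>0$,
and for every $\ve>0$ there is $\eta>0$, both independent of $X,Y,f$ and of
the $b$-Lipschitz barrier $g$, such that}
\begin{equation}
 |D(t)|\le e^{-c_2N+\ve V}\qquad(|t-t_0|<\eta).
\label{key}
\end{equation}

The term $\ve V$ is large when the substrate follows the barrier for a long
distance without crossing it. We remove it by making the barrier random.
Take a Poisson process $\Pi$ on $\R^2$ with intensity $e^{z-r(x)}dx\,dz$,
independent of $\L$, and set
\begin{equation}
 g(x')=\inf_{(x,z)\in\Pi}\,[z+b|x-x'|].
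\end{equation}
Only finitely many of these cones pass below a given point, so $g$ is finite
and $b$-Lipschitz. We have $h\le g$ exactly when no point of $\Pi$ satisfies
$z<\hat h(x)$. Thus
\begin{equation}
 \P_\Pi[h\le g]=e^{-Z(h)}.
\label{Poi}
\end{equation}

Let $u_i$ be the maximum of $f-r$ over $Y\cap[i,i+1)$, attained at $y_i'$, and
let $U=\sum_i\min(1,e^{u_i})$. Cell $i$ is high if $\Pi$ has a point with
$x\in[i,i+1)$ and $z\le f(y_i')-M_0-b$. These events are independent, and
their probabilities are at least $c\min(1,e^{u_i})$. Hence
\begin{equation}
 \E_\Pi\,e^{-2c_2N}\le e^{-cU}.
\label{EN}
\end{equation}

To bound $V$, let $N_s=\#\{i:m_i>-s\}$ for $s=1,2,\cdots$. Cell $i$ is counted
in $N_s$ only if some point $(x,z)\in\Pi$ covers it, in the sense that
$z+b|x-y|<f(y)+s$ for some $y\in Y$ in the cell. For any integer $k$, the
points with $x\in[k,k+1)$ which cover $i$ have total intensity at most
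$e^{u_i+s+1-|i-k|}$. There are at most $U$ cells with $u_i\ge0$. If $i$ is the
farthest cell with $u_i<0$ covered by such a point, that point covers at most
$2|i-k|+1$ cells of this kind. Campbell's formula therefore gives, for
$0\le\theta\le1/4$,
\[
 \log\E_\Pi\,e^{\theta N_s}\le\theta U+\sum_{i:\,u_i<0}\sum_k
 \big(e^{\theta(2|i-k|+1)}-1\big)e^{u_i+s+1-|i-k|}\le C\theta e^sU.
\]
The weights $\pi_s=(1-e^{-3})e^{-3(s-1)}$ sum to one, and
$2V\le3\sum_s\pi_sN_s$. By H\"older's inequality, for $\ve\le1/12$,
\begin{equation}
 \log\E_\Pi\,e^{2\ve V}\le\sum_s\pi_s\log\E_\Pi\,e^{3\ve N_s}\le C\ve U.
\label{EV}
\end{equation}
We fix $\ve$ so small that (\ref{EN}) compensates (\ref{EV}). Then
(\ref{key}) and the Schwarz inequality yield $\E_\Pi|D(t)|\le1$ for
$|t-t_0|<\eta$.

For a general $f\in\UC$, choose increasing finite sets $Y_n\subset X_n$ such
that $\bigcup X_n$ is dense in $\R$ and the points $(y,f(y))$,
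$y\in\bigcup Y_n$, are dense in the finite part of the graph of $f$. Let $D_n$
correspond to $X_n$ and the restriction of $f$ to $Y_n$. By the continuity of
$\L$ and (\ref{Poi}), $\E_\Pi D_n(t)$ decreases to $\E_f\,e^{-Z(h_t)}$ for real
$t$. These functions are holomorphic and bounded by one in a fixed disc, so
Vitali's theorem completes the proof of (III).

Now we prove (I). By (III) and Cauchy's estimates, the Taylor series at any
$t_0$ can be integrated over $f$. Thus $s\mapsto\E_\mu e^{-Z(h_s)}$ is real
analytic on $(0,\infty)$ for every $\mu$. If the laws of $h_t$ under $\mu$ and
$\nu$ agree, so do the laws at all later times. Hence
\begin{equation}
 \E_\mu\,e^{-Z(h_s)}=\E_\nu\,e^{-Z(h_s)}\qquad\text{for all }s>0.
\label{agree}
\end{equation}
Let $\phi\ge0$ be continuous, compactly supported and not zero, and choose
\begin{equation}
 e^{-r(x)}=\sup_y\phi(y)e^{-n|x-y|},\qquad b=n+1.
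\label{rn}
\end{equation}
As $n\to\infty$, $Z(h_s)$ decreases to $\int\phi\,e^{h_s}$, because $h_s$ is
continuous and grows at most linearly. So the random measure $e^{h_s(x)}dx$
has the same Laplace functional under $\mu$ and $\nu$, and $h_s$ has the same
law. Finally, (\ref{shape}) and the linear bound on $f$ show that almost surely
\begin{equation}
 h_s^{[n]}(x)=\sup_y\Big[f(y)-\frac{(y-x)^2}{s+1/n}\Big]+o(1)
 \ \longrightarrow\ f^{[n]}(x)\qquad(s\downarrow0).
\label{trace}
\end{equation}
Therefore $\mu=\nu$.

For the statement on increments we need observables which are invariant under
vertical shifts. Let $r,r'$ be two functions as in (\ref{Z}) with $r-r'$
bounded, and let $Z,Z'$ be the corresponding integrals. Set
\begin{equation}
 \Theta(h)=\int_\R\big[\exp(-e^{-\ell}Z(h))-\exp(-e^{-\ell}Z'(h))\big]d\ell .
\label{Th}
\end{equation}
This equals $\log(Z'/Z)$ if $Z<\infty$ and $0$ otherwise, so it is bounded and
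shift invariant. We claim that $\E_f\Theta(h_t)$ also has a holomorphic
extension near $t_0$ which is bounded uniformly in $f$. Constants may now
depend on $\sup|r-r'|$ as well.

Put $u_i=\sup_{[i,i+1)}(f-r)$ and $e^{\ell_0}=\sum_ie^{u_i}$. From
(\ref{var}) and (\ref{Z}),
\[
 c\sum_ie^{u_i+\L(y_i',0;y_i',t)}\le Z(h_t)\le C\sum_ie^{u_i+\Gamma_i},\qquad
 \Gamma_i=\sup_{y\in[i,i+1],\,x}[\L(y,0;x,t)+b|x-y|],
\]
where $y_i'$ is a point of cell $i$ with $f-r\ge u_i-1$. By (\ref{shape}) and
translation invariance, $\E e^{\Gamma_i}\le C$. Using Jensen's inequality on
the left side, we get
\begin{equation}
 \E_fZ(h_t)\le Ce^{\ell_0},\qquad \E_fZ(h_t)^{-1}\le Ce^{-\ell_0}.
\end{equation}
If $\ell_0=\infty$, the second estimate applied to partial sums gives
$Z=\infty$ almost surely, and there is nothing to prove. Otherwise the
expectation of the integrand in (\ref{Th}) is at most $Ce^{-|\ell-\ell_0|}$ in
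modulus for real $t$. By (III) for $r+\ell$ and $r'+\ell$, it is at most $2$ in
$|t-t_0|<\eta$. By (\ref{two}) it is at most $Ce^{-|\ell-\ell_0|/2}$ in
$|t-t_0|<\eta/4$. Integration over $\ell$ proves the claim.

If the increments at time $t$ have the same law, we conclude as in
(\ref{agree}) that $\E_\mu\Theta(h_s)=\E_\nu\Theta(h_s)$ for all $s>0$. Define
$r$ and $r'$ by (\ref{rn}) from $\phi$ and $\phi(1+\theta\phi_1)$, where
$\phi_1$ is bounded and continuous and $\theta$ is small. Then $r-r'$ is
bounded uniformly in $n$. Letting $n\to\infty$, we see that
\[
 \log\Big(1+\theta\,\frac{\int\phi_1\phi\,e^{h_s}}{\int\phi\,e^{h_s}}\Big)
\]
has the same mean under $\mu$ and $\nu$. Expansion in $\theta$ gives all
moments of the bounded ratio. As $\phi_1$ is arbitrary, this determines the law
of the probability measure proportional to $\phi\,e^{h_s}dx$, and hence the law
of the increments of $h_s$ on $\{\phi>0\}$. Since $\phi$ is arbitrary too,
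(\ref{trace}) finishes the proof of (I).

Next we prove (II), by continuing in space instead of time. Fix $t$, points
$x_1<\cdots<x_m$, levels $r_1,\cdots,r_m$ and a vector $d\in\R^m$, and put
$x_j(\zeta)=x_j+\zeta d_j$. Constants may depend on these data and on $a$. We
show that
\begin{equation}
 D_f(\zeta)=\P_f[h_t(x_j(\zeta))\le r_j\ (j=1,\cdots,m)]
\end{equation}
extends holomorphically to a disc about $0$, with radius and bound independent
of $f\in\UC_a$. Write $f_*=\max_{[-a,a]}f$. By Vitali's theorem we may again
assume that $f$ is finite only on a finite set $Y$, which contains a point
where $f_*$ is attained.

For small complex $\zeta$ the operator $(1+G_X)^{-1}$ is bounded and
holomorphic, since $x_{j+1}(\zeta)-x_j(\zeta)$ has positive real part. We group
only $Y$ into cells, with $f_i=f_*+2a+a|i|$, and measure heights in cell $i$
from $a|i|$. This time we take $\lambda=(1+(f_*)_+)^{1/2}$ and
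$\kappa=\kappa_0\lambda^2$. The two factors in (\ref{det}) which remain to be
estimated have the kernels
\[
 e^{-\kappa i}S_{t,\,i-x_j(\zeta)}(v-u-a|i|)\,\omega(u-f_*-2a),\qquad
 e^{\kappa i}S_{t,\,x_j(\zeta)-i-1}(v-u-a|i|)\,\omega(u-f_*-2a),
\]
with $v>r_j$. Apply either of them to a unit vector in the variables $(i,u)$,
and regard the result as a function of $r_j-v$. By (\ref{Sb}) with
$\Delta=\pm i$, $\sigma=-a|i|$ and $b$ large enough, this function satisfies
(\ref{ha}). Here we use that the $L^2$ norm of
$\exp(-\lambda u_-+Cu_+^{3/2})\,\omega(u-f_*-2a)$ is at most $e^{C\lambda^3}$.
Applying (\ref{rank}) with $M=1$ to each $j$ separately, we obtain
\[
 |D_f(\zeta)|\le\exp\big(C(1+(f_*)_+)^3\big)
\]
in a fixed disc. For real $\zeta$, on the other hand,
\[
 D_f(\zeta)\le\P[t^{1/3}\chi\le C-f_*]\le C\exp\big(-c(f_*)_+^3\big).
\]
By (\ref{two}), $|D_f|\le C$ in a smaller disc, as required.

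Consequently the $m$-point distribution functions under $\mu$ and $\nu$ are real
analytic along every segment in the convex set $\{x_1<\cdots<x_m\}$. If they
agree when all $x_j\in I$, they agree everywhere, and (I) applies. For the
increments we use
\begin{equation}
 \max_jh(x_j)-\max_j[h(x_j)-r_j]
 =\int_\R\big[1_{\{h(x_j)\le r_j+\ell\ \forall j\}}
 -1_{\{h(x_j)\le\ell\ \forall j\}}\big]d\ell .
\label{max}
\end{equation}
As $\UC_a$ is invariant under vertical shifts, the expectation of the integrand
is bounded in the disc uniformly in $f$ and $\ell$. For real $\zeta$ its modulus
is at most $Ce^{-|\ell-f_*|}$, by (\ref{shape}) and (\ref{UCa}). As in the case
of (\ref{Th}), the mean of (\ref{max}) is therefore real analytic along
segments. It depends only on the increments, so it agrees under $\mu$ and $\nu$
for $x_j\in I$, and hence for all $x_1<\cdots<x_m$. Its left derivative in $r_1$
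is $\P[h_t(x_j)-h_t(x_1)\le r_j-r_1\ \forall j]$. The second part of (I) now
completes the proof of (II).

Let us come back to the TASEP. Let $\mathsf h(t,x)$ be its height function with
slopes $\pm1$ and $\mathsf h(0,0)=0$. We follow the sign convention of
\cite{MQR}, in which local maxima turn into local minima at rate one. Put
\begin{equation}
 h^\ve_t(x)=\ve^{1/2}\big[\mathsf h(2\ve^{-3/2}t,\,2\ve^{-1}x)+\ve^{-3/2}t\big].
\end{equation}
The initial condition may be random and may depend on $\ve$. {\it Suppose that
the variables $A_\ve=\sup_yh_0^\ve(y)/(1+|y|)$ are tight, and fix $t>0$. Then
$h^\ve_t$ converges in finite-dimensional distributions if and only if
$h^\ve_0$ converges in law in $\UC$. The limit is that of the flat substrate,
the rescaled Airy$_1$ process, if and only if}
\begin{equation}
 \max_{y\in J}h_0^\ve(y)\to0\quad\text{\it in probability for every compact
 interval $J$ of positive length.}
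\label{flat}
\end{equation}

Sufficiency is the convergence theorem of \cite{MQR}. It states that if
$h^\ve_0\to f$ with a common linear bound, then $h^\ve_t$ converges to the KPZ
fixed point started from $f$. For necessity, note that the pairs
$(h_0^\ve,A_\ve)$ are tight, since the space of closed hypographs is compact.
Every subsequential limit $f$ has $f(0)\ge0$ and a linear bound, so its law is
carried by $\UC$. By Skorokhod's representation and the theorem just quoted,
each such law produces the limit of $h_t^\ve$ at time $t$. By (I) they all
coincide. Lastly, (\ref{flat}) is just convergence to $f=0$ in $\UC$.

There are some further direct consequences of (I). Two-sided Brownian motion
with variance $2|x|$ is invariant for the increments \cite{MQR}. So the
increments of $h_t$ have this law only if those of the substrate already had
it: the stationary state is never reached in finite time from any other law on
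$\UC$. Similarly, the law of $h_t$ is invariant under a translation or a
reflection of space only if $\mu$ is. Also, if $\Psi(f)$ is integrable and
$\E_\mu[\Psi(f)\,|\,h_t]=0$, then $\Psi=0$ almost surely. This follows by
applying (I) to the normalized measures $\Psi_\pm\mu$. Thus no nonconstant
observable of the substrate is ever independent of the surface.

We remark on what has not been shown. Our results concern laws, and do not say
that the substrate can be read from one sample of the surface. We have not
treated substrates which grow faster than linearly. We also do not know whether
(II) holds without (\ref{UCa}), even for Brownian substrates. The observable
(\ref{Z}) suppresses remote high peaks by looking at the whole surface, and we
have no substitute for it on a bounded interval.

In conclusion, the subclasses of the KPZ class which come from substrates of at
most linear growth are in one-to-one correspondence with the laws of the limiting
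substrate. The Airy$_1$ process is characteristic of the flat substrate, and
Brownian increments of the Brownian one. The mechanism is that the growth of the
Fredholm determinant at complex times is compensated by the cubic lower tail of
the surface at real times.

\end{document}
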